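# A Short Proof That Nonredundant Data Allocation Is NP-Complete

Claude

*Autonomous unpublished manuscript*

Apers showed that it is NP-complete to decide whether the fragments of a distributed database have a nonredundant allocation whose total transmission cost, under static processing schedules, is within a given bound. This theorem is proved here by a direct transformation from satisfiability. Each occurrence of a literal gives four transmissions of unit cost, and the proof counts these one clause at a time. The count is valid for every allocation, so the step of the earlier proofs that forces fragments to their intended sites is not needed.

The same count gives the exact minimum cost of the constructed instances. It also shows that the problem remains NP-complete on four sites; hardness on three sites is known from a more involved argument.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; H.2.2 [**Database Management**]: Physical Design

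General Terms: Theory

Additional Key Words and Phrases: Data allocation, multiterminal cut, satisfiability, static schedules

## 1. INTRODUCTION

A query in a distributed database causes two kinds of traffic. Fragments exchange intermediate results, and the answer travels to the user. With only the second kind, each fragment could be stored wherever it is most in demand. The first kind ties the locations of the fragments together.

The main complexity result of Apers [1, Theorem 3] is that the resulting problem is NP-complete, even though each fragment is stored once and all schedules are fixed in advance. The previous proofs that we know of have two stages. First, expensive transmissions are shown to confine the fragments to certain sites in an optimal allocation. Then the cheap transmissions are analyzed for the allocations that remain.

In this paper we give a proof with one stage. Every allocation defines a truth assignment. A clause with $k$ literals always costs at least $3k-2$, and it costs at least $3k-1$ if the assignment falsifies it. Both bounds are read off from a graph with four edges. The only outside result used in the proof is the NP-completeness of satisfiability.

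Section 2 reviews the earlier proofs, and Section 3 defines the cost of an allocation. Section 4 contains the construction and the complete proof. Two by-products are given in Section 5.

## 2. OVERVIEW OF PREVIOUS PROOFS

Apers [1] transforms three-dimensional matching. Elements become fragments and triples become sites. If there are $t$ triples, edges of weight $2t+1$ hold an element at a triple containing it, and edges of weight 1 reward triples that receive all their elements. The correctness argument is given in outline.

Without forking graphs, the allocation problem is the *multiterminal cut problem*. Dahlhaus et al. [5] prove it NP-complete already for three terminals. They transform maximum cut using a nine-node gadget with weights 1 and 4, whose minimum cuts must be analyzed for the different placements of its two contact nodes. For planar graphs they give a longer transformation from a restricted form of satisfiability, which was refined in [7]. These restrictions are not part of Apers's theorem, and we do not recover them.

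The problem is also studied as *maximum happy edges*, where one counts the edges that are not cut. The shortest complete proof we know is one by Bliznets and Sagunov in this setting [2, proof of Theorem 3]. It starts from exact cover. The $n$ elements form a clique, and each is tied by $n$ edges to every set containing it. An exchange argument shows that an optimal solution places each element at such a set. An extremal count in the clique then yields the cover.

The construction closest to ours is another one by Bliznets and Sagunov [3, Theorem 1], designed for threshold graphs. There, as here, the sites are the literals, a variable is meant to choose one of its two literals, and a clause is meant to choose one of its own. That encoding is therefore not new. Their proof uses $m^2$ copies of each variable for a formula with $m$ clauses, large bundles of forcing edges, two exchange arguments, and a global count.

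What we add is the four-edge block of Section 4 and its lower bound for arbitrary allocations. Compared with [1–3], no large weight has to be chosen, no optimal solution is examined or modified, and no step other than the final sum involves more than one clause. Compared with [1, 2] and the three-terminal proof of [5], no intermediate NP-complete problem is needed.

## 3. COST OF A DATA ALLOCATION USING STATIC SCHEDULES

We use the model of [1]. A *processing-schedules graph* is a directed multigraph with two kinds of nodes. *Physical sites* are the computers of the network, and *virtual sites* hold the fragments to be placed. In the nonredundant case each fragment has one virtual site. An edge is a transmission in some schedule. Its label, a nonnegative rational number, is the amount of data sent multiplied by the frequency of the transaction. The schedules are *static*: the edges and their labels do not depend on where the fragments are placed.

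A *completely specified nonredundant allocation*, or *allocation* for short, places every virtual site at exactly one physical site. A physical site is regarded as placed at itself. An edge is *paid* if its ends are at different sites, and *free* otherwise. The *total transmission cost* is the sum of the labels of the paid edges.

The model also allows *forking graphs*, in which one node sends the same data to several others. A forking graph with label $w$ whose nodes occupy $r$ sites adds $(r-1)w$ to the cost. Our construction does not need them.

The *static allocation problem* is:

> *Given a processing-schedules graph and a number $T$, decide whether some allocation has total transmission cost at most $T$.*

## 4. COMPLEXITY OF THE STATIC ALLOCATION PROBLEM

### 4.1 The Processing-Schedules Graph of a Formula

Deciding whether a formula $\varphi$ in conjunctive normal form is satisfiable is NP-complete [4]. We may assume that no clause is empty. After deleting repeated literals and tautological clauses, we may also assume that the literals of a clause have distinct variables. We write $|C|$ for the number of literals of a clause $C$, and $\bar\ell$ for the negation of a literal $\ell$.

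The graph $G(\varphi)$ consists of:

- a physical site $P_\ell$ for each literal $\ell$, that is, two for each variable;
- a virtual site $V_x$ for each variable $x$, and a virtual site $V_C$ for each clause $C$;
- for each clause $C$ and each literal $\ell\in C$, with variable $x$, a *block* $B(C,\ell)$ of four new edges, all labeled 1:

$$V_x\to P_\ell,\qquad V_x\to P_{\bar\ell},\qquad V_x\to V_C\to P_\ell .$$

Parallel edges from different blocks are kept separate. The total transmission cost is thus the sum of the costs of the blocks. The bound is

$$T(\varphi)=\sum_{C}\bigl(3|C|-2\bigr).$$

A block consists of the schedules of three read-only queries. Two of them retrieve data from the fragment of $x$, for users at $P_\ell$ and $P_{\bar\ell}$. The third computes a join at the fragment of $C$ and delivers the result to $P_\ell$.

*Example 1.* Let $\varphi$ be the single clause $C=x\vee\bar y\vee z$, so that $T(\varphi)=7$. Place $V_x$ and $V_C$ at $P_x$, $V_y$ at $P_y$, and $V_z$ at $P_{\bar z}$. The three blocks cost $1+3+3=7$. Moving $V_x$ to $P_{\bar x}$, which falsifies the clause, gives $2+3+3=8$. Placing all four virtual sites at $P_x$ again costs $1+3+3=7$. So a cheap allocation may put a variable at the site of an unrelated literal, and the proof does not have to exclude this.

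### 4.2 The Main Result

THEOREM 1 (Apers). *The static allocation problem is NP-complete.*

PROOF. The cost of a given allocation, including that of any forking graphs, can be computed in polynomial time, so the problem is in NP. Both $G(\varphi)$ and $T(\varphi)$ can be constructed in polynomial time. We show that $\varphi$ is satisfiable if and only if some allocation costs at most $T(\varphi)$.

I. Suppose that an assignment satisfies $\varphi$. Place each $V_x$ at the site of the true literal of $x$. Then every block has a free edge, and so costs at most 3. In each clause $C$ choose a true literal $\ell$, and place $V_C$ at $P_\ell$. The block $B(C,\ell)$ then costs 1, since only its edge to $P_{\bar\ell}$ is paid. The blocks of $C$ cost at most $3(|C|-1)+1=3|C|-2$ together, and the total is at most $T(\varphi)$.

II. Consider any allocation. A block $B(C,\ell)$, with variable $x$, obeys three bounds.

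(a) *It costs at least 1.* The site $V_x$ cannot be at both $P_\ell$ and $P_{\bar\ell}$.

(b) *If $V_x$ is not at $P_\ell$, it costs at least 2.* Each of the two edge-disjoint paths from $V_x$ to $P_\ell$ contains a paid edge.

(c) *If $V_C$ is at neither $P_\ell$ nor $P_{\bar\ell}$, it costs at least 3.* The three edges leaving $V_x$ lead to three different sites, so at least two of them are paid. The edge $V_C\to P_\ell$ is paid too.

Declare $x$ true if $V_x$ is at $P_x$, and false otherwise. Then (b) applies to the block of every false literal.

The literals of a clause $C$ have distinct variables, and $V_C$ is at one site. Hence (c) applies to all blocks of $C$ except at most one. By (a), the blocks of $C$ cost at least $3|C|-2$ together. By (b), they cost at least $3|C|-1$ if all literals of $C$ are false. Summing over the clauses gives

$$\text{total transmission cost}\ \ge\ T(\varphi)+\text{number of falsified clauses}.\tag{1}$$

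An allocation of cost at most $T(\varphi)$ therefore gives a satisfying assignment. □

## 5. FURTHER RESULTS CONCERNING THE CONSTRUCTION

Nothing in this section is needed for Theorem 1. Let $u(\varphi)$ be the least number of clauses of $\varphi$ falsified by any assignment.

COROLLARY 1. *For a formula $\varphi$ as in Subsection 4.1, the minimum total transmission cost of an allocation of $G(\varphi)$ is $T(\varphi)+u(\varphi)$.*

PROOF. Inequality (1) gives the lower bound. For the upper bound, apply part I to an assignment that falsifies $u(\varphi)$ clauses, choosing an arbitrary literal $\ell$ in each falsified clause $C$. In such a block $B(C,\ell)$ the edges $V_x\to P_{\bar\ell}$ and $V_C\to P_\ell$ are free. The blocks of $C$ therefore cost at most $3|C|-1$ together. □

As in [1], the network constructed so far grows with the input. The argument does not depend on this, because variables that never occur in the same clause can share their physical sites.

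THEOREM 2. *The static allocation problem is NP-complete for graphs with four physical sites, no forking graphs, and all labels equal to 1, parallel edges being allowed.*

PROOF. The transformation is given in the Appendix. □

## SUMMARY

The NP-completeness of nonredundant data allocation under static schedules and total transmission cost has been derived directly from satisfiability. The construction repeats one block of four unit transmissions, and three bounds on that block cover all allocations. The same bounds determine the optimum of the constructed instances and give hardness on a network of four sites.

## APPENDIX: Proof of Theorem 2

The proofs of Theorem 1 and Corollary 1 use only two facts about the physical sites. First, $P_x\ne P_{\bar x}$ for each variable $x$. Second, the pairs $\{P_x,P_{\bar x}\}$ belonging to the variables of any one clause are disjoint. Corollary 1 thus remains true if physical sites are identified in a way that preserves both facts.

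We transform *simple maximum cut*, which is NP-complete [6]: given a simple graph $H$ with edge set $E$ and an integer $K$, can its vertices be split into two sets with at least $K$ edges between them? Let $c(H)$ be the largest number of edges between the two sets of such a split.

Take a variable for each vertex. For each edge $e$, with ends $v$ and $w$ in either fixed order, take a new variable $z_e$ and the clauses

$$v\vee z_e,\qquad \bar v\vee\bar z_e,\qquad w\vee\bar z_e,\qquad \bar w\vee z_e .$$

Of the first two clauses, exactly one is falsified if $z_e=v$, and none otherwise. Of the last two, exactly one is falsified if $z_e\ne w$, and none otherwise. So the best choice of $z_e$ falsifies no clause if $v$ and $w$ have different values, and one clause if they have the same value. For the resulting formula $\varphi$,

$$u(\varphi)=|E|-c(H),\qquad T(\varphi)=16|E|.$$

Each clause contains one vertex variable and one edge variable. We may therefore give all vertex variables one common pair of physical sites, and all edge variables a second pair. On these four sites the minimum cost is $17|E|-c(H)$. This is at most $17|E|-K$ exactly when $c(H)\ge K$. The transformation takes polynomial time, and membership in NP was shown in Theorem 1. □
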